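# Reusing One Gaussian Sketch in Matrix-Free HSS Compression: A Hidden Bias and a Leave-One-Out Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast matrix-free algorithms for Hierarchically Semi-Separable (HSS) matrices carry one pair of Gaussian sketches through every level of the tree. The computed bases then depend on the test matrices to which they are applied, a dependence that has been treated as harmless. We prove that it is not. For block nullification with SVD truncation at rank one and $p$ test vectors, where $\log^5N\le p\le\sqrt N/\log N$, we construct an $N\times N$ matrix on which the error is $\Omega(\sqrt N/p)$ times the optimal one with high probability. Neither the discarded singular values nor the conditioning of the local test matrices reveals the failure. The cause is a small bias that adds up over the tree.

We then control this bias without drawing new samples. For every fixed $\gamma>0$ and every real matrix, a recursive leave-one-out algorithm uses one Gaussian sketch pair with $\mathcal O(k+\log N)$ columns. With probability $0.9$, its Frobenius-norm error is $\mathcal O(N^\gamma)$ times that of the best rank-$k$ HSS approximation. The constants depend on $\gamma$, and all results assume exact arithmetic.

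## 1 Introduction

Schur complements, kernel matrices, and Hessians are often close to HSS form but available only through matrix–vector products, or *matvecs*. Block nullification [9] compresses such a matrix $A$ from two sketches, $Y=A\Omega$ and $Z=A^\top\Phi$. It computes bases at the leaves, transforms the sketches with them, and repeats one level higher. Because the same sketches serve every level, the number of matvecs does not grow with the depth, and all of them can be computed in one batch.

The price is a loss of independence. The column bases are computed from $\Omega$ and applied to $\Phi$, and the row bases are computed from $\Phi$ and applied to $\Omega$. After two levels, each transformed test matrix depends on bases that it helped to produce. Do and Chen [7] call this *cross-dependence*. They observe that the reused test matrices are conditioned like Gaussian ones, and they ask for an error budget that links the local tolerances to the final error.

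We show that cross-dependence can contribute a polynomial factor to such a budget, even with heavy oversampling and ideal pivots. We also show that the same data, processed differently, reduce the factor to an arbitrarily small power of $N$.

### 1.1 Existing Work

Table 1 compares the closest methods.

**Table 1.** Proven Frobenius-norm approximation factors. Here $\gamma>0$ is any constant.

| Method | Sampling | Matvecs | Factor |
|---|---|---|---|
| Block nullification [9, 7] | reused Gaussian sketches | $\mathcal O(k)$ | none given |
| Chen et al. [4] (HODLR) | separate sketches per level | $\mathcal O(k\log(N/k))$ | $N^\gamma$ |
| Amsel et al. [1] | fresh sketches per level | $\mathcal O(k\log(N/k))$ | $\mathcal O(\sqrt{\log(N/k)})$ |
| Theorem 4.4 | one Gaussian sketch pair | $\mathcal O(k+\log N)$ | $\mathcal O(N^\gamma)$ |

**Methods that reuse the sketch.** Levitt and Martinsson introduce block nullification and point out the dependence [9, Remark 4.3]. Yesypenko and Martinsson [12] combine reused sketches with factorization of $\mathcal H^2$ matrices. Do and Chen [7] do so for HSS matrices with adaptive ranks. Their error estimates are proved at the leaves and used heuristically above them.

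**Methods with approximation guarantees.** Amsel et al. [1] avoid the dependence by sampling afresh at each level. They find only a small difference in experiments and leave open whether the logarithmic factor in the matvec count can be removed. Chen et al. [4] analyze peeling for hierarchically off-diagonal low-rank (HODLR) matrices. Recent related work includes quasi-optimal recovery of $\mathcal H^2$ matrices [11] and adaptive HODLR approximation with global error control [3].

**Related ideas.** The bias found here resembles the Onsager term in approximate message passing [2]. Our correction borrows cross-fitting from statistics [5]. Leave-one-out estimates have also been used to assess randomized matrix computations [8].

### 1.2 Contributions

**Sketch reuse is not quasi-optimal.** Theorem 3.3 gives the lower bound $\Omega(\sqrt N/p)$ for the recursion of [9] with rank-one SVD truncation and $\log^5N\le p\le\sqrt N/\log N$. On the same matrix, the method of [1] attains the factor $\mathcal O(\sqrt{\log N})$ with only $\mathcal O(\log N)$ matvecs. Corollary 3.4 extends the bound to the elimination update of [7], with the same bases, on a well-conditioned positive definite matrix.

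**A guarantee from a single sketch.** Theorem 4.4 obtains the factor $\mathcal O(N^\gamma)$ from $\mathcal O(k+\log N)$ nonadaptive matvecs, for any fixed $\gamma>0$. It needs no assumption on singular values or conditioning. The count is $\mathcal O(k)$ when $k\ge\log N$, and to our knowledge published guarantees of this accuracy use on the order of $k\log(N/k)$ matvecs. Corollary 4.5 selects the rank from a prescribed tolerance.

We do not obtain a polylogarithmic factor at this matvec count, so the question of [1] is answered only in part.

### 1.3 Organization and Notation

Section 2 collects background. Section 3 proves the lower bound, Section 4 develops the leave-one-out algorithm, and Section 5 concludes.

**Notation.** Matrices are real. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $X^+$ for the pseudoinverse. We set $\operatorname{skew}(X)=X-X^\top$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

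## 2 Background

### 2.1 HSS Tree and Matrix Structure

Fix a balanced binary tree of depth $L\ge1$ on the indices $1,\dots,N$, with leaves of size at most $2k$. Node $i$ has index set $\mathcal I_i$, and $D_i$ is the coordinate projector onto $\mathcal I_i$. The off-diagonal block row of a matrix $X$, padded with zeros, is
$$X_{[i]}=D_iX(I-D_i).$$

**Definition 2.1.** A matrix $H$ is a *rank-$k$ HSS matrix* if $H_{[i]}$ and $(H^\top)_{[i]}$ have rank at most $k$ at every node. We write $\mathrm{OPT}_k(A)$ for the Frobenius distance from $A$ to this closed set.

This is the standard rank characterization of the nested-basis format.

### 2.2 Gaussian Test Matrices

Let $G\in\mathbb R^{N\times p}$ have independent $\mathcal N(0,1/p)$ entries, and let $\Pi$ be a fixed orthogonal projector of rank $d$. If $x\ge0$ and $d+x\le p$, the singular value bounds of [6] give
$$\|\Pi(GG^\top-I)\Pi\|_2\le C\sqrt{(d+x)/p}\tag{2.1}$$
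with probability at least $1-2e^{-x}$. For fixed $X$, we have $\mathbb E\|XG\|^2=\|X\|^2$. Moreover, $\|XG\|$ is within a factor of two of $\|X\|$ with probability at least $1-2e^{-cp}$.

## 3 The Bias of Reused Sketches

### 3.1 Block Nullification

Let $\Omega,\Phi\in\mathbb R^{N\times p}$ be Gaussian as in Section 2.2, and either independent or equal. Each node holds four $2k\times p$ matrices $\Omega_i,Y_i,\Phi_i,Z_i$. At a leaf, these are the rows $\mathcal I_i$ of $\Omega,A\Omega,\Phi,A^\top\Phi$.

At a nonroot node, let $U=[U^s\ U^r]$ and $V=[V^s\ V^r]$ contain the left singular vectors of
$$Y_i(I-\Omega_i^+\Omega_i)\qquad\text{and}\qquad Z_i(I-\Phi_i^+\Phi_i),$$
with the $k$ dominant vectors first. If a sample vanishes, we use the identity. Compute
$$[X^{rs}\ X^{rr}]=U^{r\top}Y_i\Omega_i^+V,\qquad X^{sr}=(V^{r\top}Z_i\Phi_i^+U^s)^\top,$$
and pass to the parent the rows
$$V^{s\top}\Omega_i,\quad U^{s\top}Y_i-X^{sr}V^{r\top}\Omega_i,\quad U^{s\top}\Phi_i,\quad V^{s\top}Z_i-X^{rs\top}U^{r\top}\Phi_i.\tag{3.1}$$
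The root block is $Y_1\Omega_1^+$. The output $B$ is the sum of all recovered blocks, expanded in the nested bases. Let $\mathrm{res}^2$ be the sum of the squares of all discarded singular values.

For the rest of this section, $k=1$ and $A$ is symmetric. Let $u_i,v_i\in\mathbb R^N$ be the nested unit basis vectors, so that node $i$ passes up the test rows $v_i^\top\Omega$ and $u_i^\top\Phi$. Their signs do not affect $B$. Exchanging $(\Omega,Y,U,u)$ with $(\Phi,Z,V,v)$ preserves (3.1). Every statement about a nonroot node therefore has a *mirror image*, which we prove simultaneously.

Suppose that $Y_i=X\Omega_i+Y_i^\circ$ and $Z_i=X^\top\Phi_i+Z_i^\circ$ for some $X$. The bases depend only on the *reduced samples* $Y_i^\circ,Z_i^\circ$. Substitution in (3.1) shows that the two sample rows passed up equal $U^{s\top}XV^s$ times their test rows, plus
$$z_i^\circ=V^{s\top}Z_i^\circ-c_i\,U^{r\top}\Phi_i,\qquad c_i=U^{r\top}Y_i^\circ\Omega_i^+V^s,\tag{3.2}$$
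and its mirror image. It therefore suffices to track reduced samples.

### 3.2 The Running Example

Let $N$ be a large power of two, and assume
$$\log^5N\le p\le\sqrt N/\log N.\tag{3.3}$$
Divide the first $N/2$ indices into $n=N/32$ *cells* of 16 consecutive indices, numbered $1,\dots,16$ within each cell. The nonzero entries of $A$ are, for every cell,
$$A_{9,N}=1,\quad A_{2,3}=\varepsilon t,\quad A_{1,N}=\varepsilon\sqrt p,\quad A_{1,5}=\varepsilon,\quad A_{5,N}=\varepsilon\eta,\tag{3.4}$$
together with their transposes. Here $\varepsilon=1/N$, the constant $\eta>0$ is small, and $t$ is large.

The first two types of entries form a rank-one HSS matrix. Hence
$$\mathrm{OPT}_1(A)\le\sigma:=\varepsilon\sqrt{2n(p+1+\eta^2)}.$$

Write $\omega_j$ and $\phi_j$ for the rows of $\Omega$ and $\Phi$. Call the cells and their nonroot ancestors *upper nodes*, and call the node $\{1,\dots,8\}$ of each cell a *side node*. For an upper node $i$, let $h_i$ be the normalized sum of the vectors $e_9$ of its cells.

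Put $\Lambda=C\sqrt{\log N}$ and $\delta=\Lambda/\sqrt p$. By (3.3), both $\delta\Lambda^2$ and $L\delta\Lambda$ tend to zero. Consider the family consisting of the coordinate vectors, the $h_i$, and $n^{-1/2}\sum_{\rm cells}e_1$. By (2.1) and [6], with probability $1-\mathcal O(1/N)$,
$$\|\Omega\|_2\le2\sqrt{N/p},\qquad |x^\top(\Omega\Omega^\top-I)x'|\le\delta\tag{3.5}$$
for all $x,x'$ in this family, and likewise for $\Phi$. We work on this event.

Call a vector *simple* if it is within $\mathcal O(N^{-1/2})$ of a combination of $\mathcal O(1)$ members of the family with bounded coefficients. The second bound in (3.5) holds for simple vectors with $\mathcal O(\delta)$ in place of $\delta$. Finally, set
$$\xi_j=\sqrt p\,\omega_j\omega_N^\top,\qquad\text{so that }|\xi_j|\le\Lambda\quad(j\ne N).$$

### 3.3 The Bias Created in One Cell

The next lemma shows that the basis of a side node records the accidental correlations $\xi_2$ and $\xi_3$.

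**Lemma 3.1.** *If $t$ is large enough, then with probability $1-\mathcal O(1/N)$ every side node $j$ satisfies $e_1^\top v_j=\mathcal O(1/N)$ and*
$$z_j^\circ=\varepsilon(v_j^\top s)\phi_N+\rho_j,\qquad\rho_j=\mathcal O(\varepsilon\Lambda)\,\phi_1+\mathcal O(\varepsilon\delta\Lambda).$$
*Here $s$ is a multiple of $v_j$, and*
$$s=\eta\,\frac{e_5-\xi_2e_2-\xi_3e_3}{1+\xi_2^2+\xi_3^2}+\mathcal O(\eta^3+\delta\Lambda^2).\tag{3.6}$$

*Proof.* **Step 1: the node $\{1,\dots,4\}$.** Fix the test matrices and let $t\to\infty$. At the leaf $\{1,2\}$, the rows of $Y_i/\varepsilon$ are $r=\sqrt p\,\omega_N+\omega_5$ and $t\omega_3$. Let $g_1,g_2,g_3$ be the least-squares coefficients of $r$ on $\omega_1,\omega_2,\omega_3$. By (3.5), $g_l=\xi_l+\mathcal O(\delta\Lambda)$.

The $2\times2$ Gram matrix of the nullified sample gives
$$U^s=(g_3/t,\,1)^\top+\mathcal O(t^{-2}),\qquad U^{r\top}Y_i/\varepsilon\to r-g_3\omega_3.$$
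Hence $c_i/\varepsilon\to g_2$. This leaf passes up the test row $\phi_2+(g_3/t)\phi_1+\mathcal O(t^{-2})$ and the sample row $\varepsilon(t\phi_3-g_2\phi_1)+o(1)$. The leaf $\{3,4\}$ passes up $\phi_3$ and $\varepsilon t\phi_2$.

At their parent, subtract $X=\varepsilon t\begin{bmatrix}0&1\\1&0\end{bmatrix}$. Then
$$Z_i^\circ\to-\varepsilon\,(g_2,g_3)^\top\phi_1.$$
Almost surely this limit and its mirror image have rank one, also after nullification. Thus $c_i\to0$. With $\nu=(g_2^2+g_3^2)^{1/2}$,
$$v_i\to(g_2e_2+g_3e_3)/\nu,\qquad z_i^\circ/\varepsilon\to-\nu\phi_1.$$
Fix $t$ so large that, with probability $1-1/N$, these limits hold to within $1/N$ in every cell and the dominant singular values involved are simple.

**Step 2: the side node.** The node $\{5,\dots,8\}$ has only one nonzero row. It passes up the basis $e_5$ and the sample $\varepsilon(\phi_1+\eta\phi_N)$. At the side node, with $f=(-\nu,1)^\top$,
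$$Z_j^\circ/\varepsilon=f\phi_1+\eta\,(0,1)^\top\phi_N+\mathcal O(1/N).$$
The rows $\phi_1$ and $\phi_N$ have inner products $\mathcal O(\delta)$ with each other and with the rows of $\Phi_j$. The nullified Gram matrix is therefore $\varepsilon^2(ff^\top+\mathcal O(\eta^2+\delta\Lambda^2))$. Since $\|f\|\ge1$,
$$V^s=f/\|f\|+\mathcal O(\eta^2+\delta\Lambda^2).$$
The mirrored inner-product bounds give $c_j=\mathcal O(\varepsilon\delta\Lambda)$. Now (3.2) yields the claim with $s=\eta V^s_2v_j$, where $V_2^s$ is the second entry of $V^s$. ∎

### 3.4 Propagation Through the Upper Levels

The node $\{9,\dots,16\}$ passes up the basis $e_9$ and the sample $\phi_N$. Define
$$b=\sum_{\rm cells}(e_9+\varepsilon s).$$
We show that the upper levels retain $b$ almost exactly, including its dependence on $\Omega$.

**Lemma 3.2.** *On the event of Lemma 3.1, the basis vector $v$ of the left child of the root is simple and satisfies*
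$$\|(I-vv^\top)b\|=\mathcal O(L\delta\Lambda\,\varepsilon\sqrt n).$$
*Moreover, $\mathrm{res}=\mathcal O(\sigma)$, and every $\Omega_i$ and $\Phi_i$ has condition number $1+\mathcal O(\delta)$.*

*Proof.* For an upper node $j$, put $\rho_j=-c_jU_j^{r\top}\Phi_j$. Let $\hat V_i$ contain the basis vectors of the two children of $i$. Iterating (3.2) gives, at each upper node,
$$Z_i^\circ=\beta_i\phi_N+R_i,\qquad\beta_i=\hat V_i^\top b,\qquad R_i=\hat V_i^\top\sum_{j\prec i}v_j\rho_j.$$
The sum runs over the side nodes and upper nodes strictly below $i$.

Let $a_j=\varepsilon\Lambda$ at side nodes. At upper nodes, let $a_j$ be the larger of $|c_j|$ and its mirror image. Counting heights from the side nodes, define
$$m_i=\sum_h\Big(\sum_{j\prec i\text{ at height }h}a_j^2\Big)^{1/2},\qquad x_h=\sum_{h'\le h}\Big(\sum_{j\text{ at height }h'}a_j^2\Big)^{1/2}.$$
Then $x_0=\varepsilon\Lambda\sqrt n$. By Minkowski's inequality, the $m_i^2$ at height $h$ sum to at most $x_{h-1}^2$.

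We prove by induction on the height that
$$|V_i^{r\top}\beta_i|\le C\delta m_i,\qquad a_i\le C\delta m_i.\tag{3.7}$$
Assume (3.7) below height $h$. Then $x_{h-1}\le(1+C\delta)^Lx_0\le2x_0\le\delta$. The components of $b$ discarded so far have total norm at most $2CL\delta x_0\le N^{-1/2}$. Thus $v_j=\pm h_j+\mathcal O(N^{-1/2})$ at all upper nodes already processed. The same holds for $u_j$. Consequently, at height $h$ we have $\|\beta_i\|\ge1/2$, and all retained and discarded unit vectors are simple, with constants independent of the $C$ in (3.7).

A vector discarded below $i$ is orthogonal to $e_N$ and to the corresponding child bases at $i$. So is $e_1$, up to $\mathcal O(1/N)$. If $\psi$ is $\phi_N$ or a row of $\Phi_i$, then (3.5) gives
$$\|\rho_j\|=\mathcal O(a_j),\qquad|\rho_j\psi^\top|=\mathcal O(\delta a_j).$$
The $v_j$ at one height are orthonormal, so
$$\|R_i\|=\mathcal O(m_i),\qquad\|R_i\psi^\top\|=\mathcal O(\delta m_i).$$

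Let $Q=I-\Phi_i^+\Phi_i$. Then $\phi_NQ=\phi_N+\mathcal O(\delta)$. Since $m_i\le\delta$,
$$Z_i^\circ QZ_i^{\circ\top}=\|\phi_NQ\|^2\beta_i\beta_i^\top+\mathcal O(\|\beta_i\|\delta m_i).$$
Its dominant eigenvector makes an angle $\mathcal O(\delta m_i/\|\beta_i\|)$ with $\beta_i$, which is the first bound in (3.7). It follows that $\|V^{r\top}Z_i^\circ\Phi_i^+\|=\mathcal O(\delta m_i)$. This and its mirror image give the second bound and complete the induction. Summing the discarded components of $b$ proves the first assertion.

The discarded singular values are $\mathcal O(\varepsilon\sqrt p)$ at the leaves $\{1,2\}$ and $\mathcal O(\varepsilon\Lambda)$ at their next two ancestors. They are $\mathcal O(m_i)$ at upper nodes and zero elsewhere. Therefore $\mathrm{res}^2=\mathcal O(\varepsilon^2n(p+L\Lambda^2))=\mathcal O(\sigma^2)$. Finally, the rows of each local test matrix are the images of two orthonormal simple vectors. ∎

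### 3.5 The Error at the Root

**Theorem 3.3 (Failure of sketch reuse).** *Let $N$ be a sufficiently large power of two, and let $p$ satisfy (3.3). There are a symmetric $A\in\mathbb R^{N\times N}$ and a positive number $\sigma\ge\mathrm{OPT}_1(A)$ such that, with probability $1-\mathcal O(1/N)$, the algorithm of Section 3.1 with $k=1$ satisfies*
$$\|A-B\|\ge\|A-B\|_2\ge c\,\frac{\sqrt N}{p}\,\sigma.$$
*On the same event, $\mathrm{res}\le C\sigma$, and every local test matrix has condition number $1+o(1)$.*

*Proof.* In the right half of $A$, only row $N$ is nonzero. The right child of the root therefore passes up the test row $\omega_N$ and the sample $a^\top\Omega$, where $a=Ae_N$.

Let $y$ be the second column of $\Omega_1^+$. Then $v^\top\Omega y=0$ and $y=\omega_N^\top+\mathcal O(\delta)$. Hence
$$B_{N,N}=a^\top\Omega y=(a-vv^\top b)^\top\Omega y.$$
By (3.4), (3.6), and Lemma 3.2,
$$\frac{a-vv^\top b}{\varepsilon}=\sqrt p\sum_{\rm cells}e_1+\eta\sum_{\rm cells}d+r,\qquad d=e_5-\frac{e_5-\xi_2e_2-\xi_3e_3}{1+\chi},$$
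where $\chi=\xi_2^2+\xi_3^2$ and $\|r\|\le(C\eta^3+o(1))\sqrt n$.

By (3.5), the first sum contributes $\mathcal O(\sqrt{pn})=o(n/\sqrt p)$. The vector $r$ contributes at most $(C\eta^3+o(1))n/\sqrt p$. Replacing $y$ by $\omega_N^\top$ in the middle term costs $\mathcal O(\delta n/\sqrt p)$. What remains is
$$\eta\sum_{\rm cells}d^\top\Omega\omega_N^\top=\frac{\eta}{\sqrt p}\sum_{\rm cells}\frac{\chi(1+\xi_5)}{1+\chi}.$$

Given $\omega_N$, the $\xi_j$ are independent centered Gaussians with variance $\|\omega_N\|^2$. When this variance lies in $[1/2,2]$, the summands are independent, have bounded variance, and have mean at least an absolute constant $\mu>0$. By Chebyshev's inequality, their sum exceeds $\mu n/2$ with probability $1-\mathcal O(1/N)$.

For a small enough constant $\eta$, we obtain
$$B_{N,N}\ge c\,\varepsilon n/\sqrt p\ge c\,\sigma\sqrt N/p.$$
Since $A_{N,N}=0$, the error bound follows. The other assertions are in Lemma 3.2. ∎

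**Corollary 3.4.** *Let $\Phi=\Omega$, keep the SVD bases, and use the elimination update $U^{s\top}Y_i-X^{sr}(X^{rr})^{-1}U^{r\top}Y_i$ of [7]. Under the assumptions of Theorem 3.3, its error bound holds for $A+\lambda I$ whenever $\lambda$ is large enough.*

*Proof.* Fix $\Omega$ in the event above, and let $\lambda\to\infty$. If $Y_i-\lambda\Omega_i$ converges, then $X^{rr}=\lambda+\mathcal O(1)$ and $(X^{rr})^{-1}U^{r\top}Y_i\to U^{r\top}\Omega_i$. Thus the update tends to (3.1), and the Schur correction $X^{sr}(X^{rr})^{-1}X^{rs}$ tends to zero. Each nullified sample either stays zero or has a simple dominant singular value, so the bases converge too. By induction, the output minus $\lambda I$ tends to $B$. The shift does not change $\mathrm{OPT}_1$. ∎

In this limit, the matrix has condition number tending to one and the elimination multipliers tend to zero.

## 4 Leave-One-Out Matrix-Free HSS Compression

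In Section 3, the errors of $n$ subtrees added to a total of order $n$ instead of $\sqrt n$. We now merge $m$ subtrees at a time and estimate their common error with test vectors that were withheld from them. Each merge then loses a constant factor independent of $m$. Taking $m$ large makes the total loss a small power of $N$.

### 4.1 Commutator Samples

Replace $A$ by $\begin{bmatrix}0&A\\A^\top&0\end{bmatrix}$, assigning both copies of an index to the same leaf. A Gaussian sketch of this matrix is a pair of independent Gaussian sketches of $A$ and $A^\top$. We may therefore assume that
$$A=H+E,$$
where $H$ and $E$ are symmetric, $H$ has HSS rank $2k$, and the leaves have size at most $4k$. The norm $\|E\|$ is $\sqrt2$ times the original optimal error. The matrix $H$ appears only in the analysis.

Fix $m=2^w\ge2$. Keep the root and the levels $L,L-w,\dots$ of the tree. The resulting tree has height $J=\lceil L/w\rceil$, with leaves at height zero and at most $m$ children per node. We split the test matrix into three independent blocks:

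- $\Phi$ has $q=\lceil C(mk+\log N)\rceil$ columns and entries of variance $1/q$.
- $\Omega$ consists of $2J$ batches $\Omega_c$, each with $b=\lceil Cm^2q/J\rceil$ columns and entries of variance one.
- $\Psi$ has $q'=\lceil Cmq\rceil$ columns and entries of variance $1/q'$.

The total is $\mathcal O(m^3k+m^2\log N)$ columns.

For symmetric $X$, define
$$M_i(X)=\Phi^\top(D_iX-XD_i)=\Phi^\top(X_{[i]}-X_{[i]}^\top).$$
The diagonal block cancels, as in Green's identity. For every test vector $x$, the *commutator sample*
$$M_i(A)x=\Phi^\top D_i(Ax)-(A\Phi)^\top D_ix$$
is available from the sketch without any computed basis. The rows of $\Phi$ inside and outside $\mathcal I_i$ are independent. Summing over the nodes at one height therefore gives
$$\mathbb E\sum_i\big(\|M_i(E)\|^2+\|M_i(E)\Phi\|^2\big)\le6\|E\|^2.\tag{4.1}$$

Let $\mathcal U_i$ and $\mathcal V_i$ be the ranges of $H_{[i]}$ and $H_{[i]}^\top$. Let $\mathcal E_i$ be the sum of the $\mathcal U_\alpha$ over the children $\alpha$ of $i$, or the range of $D_i$ at a leaf. Put $\mathcal S_i=\mathcal E_i\oplus\mathcal V_i$. Then
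$$\mathcal U_i\subseteq\mathcal E_i,\qquad\mathcal U_\alpha+\mathcal V_\alpha\subseteq\mathcal S_i,\qquad\dim\mathcal S_i\le2k(m+1).$$
By (2.1), with probability at least $0.99$,
$$\tfrac12\|x\|\le\|\Phi^\top x\|\le\tfrac32\|x\|\qquad\text{for all }i\text{ and all }x\in\mathcal S_i.\tag{4.2}$$

### 4.2 The Local Step

A *state* at node $i$ is a pair $(F,T)$. The matrix $F$ has $q$ columns supported on $\mathcal I_i$, and $T\in\mathbb R^{q\times q}$ satisfies $\|T\|_2\le3$. The matrix $T$ replaces the nullspace basis of block nullification. We measure the error of a state by
$$e_i(F,T)^2=\|F-H_{[i]}\Phi T\|^2+\|H_{[i]}^\top\Phi T\|^2+\min_K\|H_{[i]}\Phi(T-I)-K\Phi\|^2,\tag{4.3}$$
where $K$ runs over symmetric matrices with range in $\mathcal U_i$. This is a convex function of $(F,T)$.

Given matrices $\hat P$ and $\hat G$, the routine $\textsf{LocalStep}(\hat P,\hat G)$ returns
$$T\in\operatorname*{argmin}_{\|T\|_2\le3}\ \|\hat G^\top T\|+\|\operatorname{skew}(\hat G(T-I))\|,\qquad F=\hat PT.\tag{4.4}$$
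Here and below, we take the minimizer of least norm.

**Lemma 4.1.** *Assume (4.2). Let $P=(H_{[i]}+K_0)\Phi$, where $K_0$ is symmetric with range in $\mathcal E_i$. Then the output of (4.4) satisfies*
$$e_i(F,T)\le C\theta,\qquad\theta=\|\hat P-P\|+\|\hat G-\Phi^\top P\|.$$

*Proof.* Put $G=\Phi^\top P$, and let $Q$ be an orthonormal basis of $\mathcal S_i$. The matrix
$$T_*=(Q^\top\Phi)^+Q^\top(I-D_i)\Phi$$
has spectral norm at most 3. The columns of $\Phi T_*$ are orthogonal to $\mathcal E_i$, and those of $\Phi(T_*-I)$ are orthogonal to $\mathcal V_i$. Hence $G^\top T_*=0$, and $G(T_*-I)=-\Phi^\top K_0\Phi$ is symmetric. Comparing $T$ with $T_*$ gives
$$\|G^\top T\|+\|\operatorname{skew}(G(T-I))\|\le C\theta.$$

We have $G^\top T=\Phi^\top(H_{[i]}^\top+K_0)\Phi T$. The ranges of $H_{[i]}^\top$ and $K_0$ are orthogonal subspaces of $\mathcal S_i$. By (4.2),
$$\|H_{[i]}^\top\Phi T\|+\|K_0\Phi T\|\le C\theta.$$
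This bounds the first two terms of (4.3).

For the third, let $U$ be an orthonormal basis of $\mathcal U_i$, and put $\Xi=U^\top\Phi$ and $X=U^\top H_{[i]}\Phi(T-I)$. The last two displays give $\|\Xi^\top X-X^\top\Xi\|\le C\theta$. Let $K_1=X\Xi^+$. Multiplying on the left by $\Xi^{+\top}$ yields $\|X-K_1^\top\Xi\|\le C\theta$. Multiplying this on the right by $\Xi^+$ yields $\|K_1-K_1^\top\|\le C\theta$. Take $K=\frac12U(K_1+K_1^\top)U^\top$. ∎

At a leaf, we call $\textsf{LocalStep}(D_iA\Phi,\ \Phi^\top D_iA\Phi)$. With $K_0=D_iHD_i$, Lemma 4.1 gives
$$e_i\le C\|D_iE\Phi\|.\tag{4.5}$$

### 4.3 The Leave-One-Out Merge

For each node $i$ at height $h<J$ and each set $S$ of $J+h$ batches, we compute a state $(F_i^S,T_i^S)$. It depends only on $\Phi$ and the batches in $S$. The leaf states are the same for all $S$.

Fix an internal node $i$ and a set $S$. Let $\Omega_S$ collect its $n=b|S|$ columns. For a child $\alpha$ and a batch $c\in S$, write $(F_{\alpha,c},T_{\alpha,c})$ for the state computed from $S\setminus\{c\}$. A bar denotes the average over $c\in S$.

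**Step 1: imitate $\Phi$ with the batches.** Compute $W\in\mathbb R^{n\times q}$ minimizing
$$\sum_\alpha\|M_\alpha(A)(\Omega_SW-\Phi)\|\tag{4.6}$$
under two constraints. We require $\|W\|_2\le3/\sqrt n$, and the columns of $W$ must lie in the joint row space of the matrices $M_\alpha(A)\Omega_S$. Let $W_c$ be the rows of $W$ that belong to batch $c$.

**Step 2: test each state on the batch it has not seen.** Form
$$\begin{aligned}\hat P&=\sum_\alpha\bar F_\alpha,\\ \hat G^\top&=-\sum_\alpha\bar T_\alpha^\top M_\alpha(A)\Phi+\sum_{c\in S}\sum_\alpha\big(F_{\alpha,c}^\top+T_{\alpha,c}^\top M_\alpha(A)\big)\Omega_cW_c,\end{aligned}\tag{4.7}$$
and set $(F_i^S,T_i^S)=\textsf{LocalStep}(\hat P,\hat G)$.

In the first sum of $\hat G^\top$, the errors of the children can add coherently. The second sum estimates and cancels that error. Its terms depend on one another, and the next lemma controls this dependence. The lemma is a discrete analogue of the Skorokhod isometry [10]. It matters that the dimension $d$ and the number of batches $s$ are added, not multiplied.

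**Lemma 4.2.** *Let $\Omega_1,\dots,\Omega_s$ be independent standard Gaussian matrices with $b$ columns. Let $Q$ be fixed with $d$ orthonormal columns. If each $R_c$ is a square-integrable function of the batches other than $c$, then*
$$\mathbb E\Big\|\sum_cR_c(\Omega_c\Omega_c^\top-bI)Q\Big\|^2\le(d+2s)\,b\sum_c\mathbb E\|R_c\|^2.$$

*Proof.* It suffices to treat one row $R_c=x_c^\top$, with $Q$ consisting of the first $d$ coordinate vectors. For each Gaussian column $g_j$, put $\Theta^j=g_jg_j^\top-I$.

If column $j$ is in batch $c$, then $\mathbb E\|x_c^\top\Theta^jQ\|^2\le(d+1)\mathbb E\|x_c\|^2$. Distinct columns of one batch give uncorrelated terms.

Now take $j$ in batch $c$ and $l$ in batch $c'\ne c$, and condition on all remaining batches. Then $x_c$ depends only on $\Omega_{c'}$, and $x_{c'}$ only on $\Omega_c$. The cross term factors as
$$\sum_{\mu,\nu}\sum_{\lambda\le d}\mathbb E[x_{c,\mu}\Theta^l_{\lambda\nu}]\ \mathbb E[x_{c',\nu}\Theta^j_{\mu\lambda}].$$
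Its absolute value is at most $(a_{c,l}+a_{c',j})/2$, where $a_{c,l}=\sum_{\mu,\lambda,\nu}(\mathbb E[x_{c,\mu}\Theta^l_{\lambda\nu}])^2$.

The variables $\Theta^l_{\lambda\nu}$ with $\lambda<\nu$ and $\Theta^l_{\lambda\lambda}/\sqrt2$, taken over all $l$ in batch $c'$, are orthonormal. Bessel's inequality gives $\sum_la_{c,l}\le2\mathbb E\|x_c\|^2$. Thus the ordered pair $(c,c')$ contributes at most $b(\mathbb E\|x_c\|^2+\mathbb E\|x_{c'}\|^2)$. Remove the conditioning and sum. ∎

Let $\mathcal M_i$ be the joint row space of the $M_\alpha(A)$ over the children of $i$. It has dimension at most $mq$ and does not depend on $\Omega$. Let $\Pi_i$ be the projector onto $\mathcal S_i+\mathcal M_i$. Define $\mathcal G(S)$ as the event that (4.2) holds and
$$\Big\|\Pi_i\Big(\frac{\Omega_{S'}\Omega_{S'}^\top}{b|S'|}-I\Big)\Pi_i\Big\|_2\le\frac1{2\sqrt m}\tag{4.8}$$
for all internal nodes $i$ and all $S'\subseteq S$ with $|S'|\ge J$.

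This event depends only on $\Phi$ and $\Omega_S$, and it implies $\mathcal G(S\setminus\{c\})$. There are $4^J=\mathcal O(N^2)$ subsets. By (2.1) and a union bound, all the events $\mathcal G(S)$ hold together with probability at least $0.98$.

**Lemma 4.3.** *Define*
$$\Delta_h=\max_{|S|=J+h}\mathbb E\Big[\mathbf 1_{\mathcal G(S)}\sum_{i\text{ at height }h}e_i(F_i^S,T_i^S)^2\Big].$$
*Then $\Delta_0\le C\|E\|^2$ and $\Delta_h\le C\Delta_{h-1}+Cm\|E\|^2$, with $C$ independent of $m$.*

*Proof.* The first bound follows from (4.5). For the second, fix $i$ and $S$, and work on $\mathcal G(S)$. Put
$$\epsilon_c^2=\sum_\alpha e_\alpha(F_{\alpha,c},T_{\alpha,c})^2,\qquad\epsilon^2=\frac1{|S|}\sum_c\epsilon_c^2.$$

**The sample $\hat P$.** Let $K_\alpha$ attain the minimum in (4.3) for $(\bar F_\alpha,\bar T_\alpha)$, and define
$$P=\sum_\alpha(H_{[\alpha]}+K_\alpha)\Phi,\qquad P_1=\sum_\alpha H_{[\alpha]}\Phi\bar T_\alpha.$$
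The matrix $\sum_\alpha H_{[\alpha]}-H_{[i]}$ consists of the blocks between distinct children. It is symmetric with range in $\mathcal E_i$, so $P$ has the form required by Lemma 4.1. Convexity and the disjoint supports of the children give $\|\hat P-P_1\|\le\epsilon$ and $\|P_1-P\|\le\epsilon$. By (4.2), also $\|\Phi^\top(P_1-P)\|\le\frac32\epsilon$. It remains to compare $\hat G$ with $\Phi^\top P_1$.

**Decomposition of $\hat G$.** Define
$$R_c=\sum_\alpha T_{\alpha,c}^\top\Phi^\top H_{[\alpha]},\qquad N_c=\sum_\alpha\Big((F_{\alpha,c}-H_{[\alpha]}\Phi T_{\alpha,c})^\top+T_{\alpha,c}^\top M_\alpha(E)\Big).$$
The rows of $R_c$ lie in $\mathcal S_i$, and
$$\|R_c\|\le\sqrt m\,\epsilon_c,\qquad\|N_c\|\le\epsilon_c+3\sum_\alpha\|M_\alpha(E)\|.$$
The factor $\sqrt m$ is the coherent growth that we must remove. The matrix multiplying $\Omega_cW_c$ in (4.7) is $R_c+N_c$. Also, $P_1^\top=\bar R-\sum_\alpha\bar T_\alpha^\top M_\alpha(H)$. Therefore
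$$\begin{aligned}\hat G^\top-P_1^\top\Phi={}&-\sum_\alpha\bar T_\alpha^\top M_\alpha(E)\Phi+\bar R(\Omega_SW-\Phi)\\&+\sum_cN_c\Omega_cW_c+\sum_c(R_c-\bar R)\Omega_cW_c.\end{aligned}\tag{4.9}$$

**The first two terms.** Let
$$\zeta=\sum_\alpha\big(3\|M_\alpha(E)\Omega_S\|/\sqrt n+\|M_\alpha(E)\Phi\|\big).$$
The first term has norm at most $3\zeta$.

If $Q$ is an orthonormal basis of $\mathcal S_i$, then $W_*=(Q^\top\Omega_S)^+Q^\top\Phi$ has spectral norm at most $3/\sqrt n$ and satisfies $M_\alpha(H)(\Omega_SW_*-\Phi)=0$. Projecting its columns onto the required row space makes it feasible without changing the objective (4.6). Hence
$$\sum_\alpha\|M_\alpha(H)(\Omega_SW-\Phi)\|\le2\zeta.$$
Since $\mathcal U_\alpha\perp\mathcal V_\alpha$, (4.2) gives $\|\Phi^\top H_{[\alpha]}X\|\le3\|M_\alpha(H)X\|$ for every $X$. The second term therefore has norm at most $18\zeta$.

**The third term.** Multiply $N_c$, $R_c$, and $\epsilon_c$ by the indicator of $\mathcal G(S\setminus\{c\})$. This changes nothing on $\mathcal G(S)$ and preserves independence from $\Omega_c$. On $\mathcal G(S)$, the squared norm of the third term is at most $(9/n)\sum_c\|N_c\Omega_c\|^2$. The expectation of this bound is $9|S|^{-1}\sum_c\mathbb E\|N_c\|^2$.

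**The fourth term.** Now let $Q$ be an orthonormal basis of $\mathcal M_i$. The constraints on $W$ and (4.8) give $W=\Omega_S^\top QW'$ with $\|W'\|_2\le6/n$. Because $\sum_c(R_c-\bar R)=0$, the fourth term equals
$$\Big[\sum_cR_c(\Omega_c\Omega_c^\top-bI)Q-\bar R(\Omega_S\Omega_S^\top-nI)Q\Big]W'.$$
By (4.8), the part containing $\bar R$ has norm at most $3\epsilon$. For the other part, apply Lemma 4.2 conditionally on $\Phi$. Its expected squared norm on $\mathcal G(S)$ is at most
$$\frac{36\,m\,(mq+4J)}{n}\,\mathbb E\epsilon^2\le C\,\mathbb E\epsilon^2,$$
because $n\ge Jb\ge Cm^2q$.

Apply Lemma 4.1 and sum over the nodes at height $h$. The quantities $\mathbb E\epsilon^2$ sum to at most $\Delta_{h-1}$. By Cauchy–Schwarz and (4.1), the terms involving $E$ sum to at most $Cm\|E\|^2$. ∎

### 4.4 Complete Algorithm and Complexity

**Algorithm 4.1 (Leave-one-out HSS compression).**

1. Compute $A[\Phi\ \Omega\ \Psi]$.
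2. Compute all states from the leaves upward. At height $h$, set $F_i=F_i^S$ with $S=\{1,\dots,J+h\}$.
3. Build nested bases from the leaves upward. Let $Q_i=[Q_i^s\ Q_i^r]$ be an orthonormal basis of the span of the children's $Q_\alpha^s$, or of the range of $D_i$ at a leaf. Choose $Q_i^s$ to span the projection of $F_i$ onto this space. At the root, $Q_i^s$ is empty.
4. Set $Y=A\Psi$. For $h=0,\dots,J$, compute at each node of height $h$
$$[X_i^{rs}\ X_i^{rr}]=Q_i^{r\top}Y(Q_i^\top\Psi)^+,\qquad B_i=Q_i\begin{bmatrix}0&X_i^{rs\top}\\X_i^{rs}&X_i^{rr}\end{bmatrix}Q_i^\top,$$
and then subtract all these $B_i\Psi$ from $Y$.
5. Return $B=\sum_iB_i$.

Step 4 is the block recovery of [9], applied with bases that are independent of its test matrix.

**Theorem 4.4 (Approximation from one sketch).** *For every $\gamma\in(0,1)$ there is a constant $C_\gamma=2^{\mathcal O(1/\gamma)}$ with the following property. Let $A\in\mathbb R^{N\times N}$ be arbitrary, and let the leaves have size at most $2k$. From Gaussian sketches of $A$ and $A^\top$ with*
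$$p\le C_\gamma(k+\log N)$$
*columns each, Algorithm 4.1 yields a matrix $B$ of HSS rank at most $p$ such that, with probability at least $0.9$,*
$$\|A-B\|\le C_\gamma N^\gamma\,\mathrm{OPT}_k(A).$$
*Apart from the matvecs, it uses $N^{1+\gamma}\operatorname{poly}(p)$ arithmetic operations and solves $\mathcal O(N^{1+\gamma})$ convex problems of size $\operatorname{poly}(p)$. If the leaves have size exactly $2k$, the same error bound can be attained with HSS rank $k$ after $N^2\operatorname{poly}(p)$ further operations.*

*Proof.* We work with the symmetric matrix of Section 4.1 and return the upper right block of its approximation.

**Accuracy of the bases.** By (4.3), $\|F_i-(H_{[i]}+K)\Phi\|\le2e_i$ for a symmetric $K$ with range in $\mathcal U_i$. Let $Q$ be an orthonormal basis of $\mathcal S_i$, and put $\Gamma=(Q^\top\Phi)^+Q^\top(I-D_i)$. Then $\|\Gamma\|_2\le2$ and $(H_{[i]}+K)\Phi\Gamma=H_{[i]}$. Since $Q_i^{r\top}F_i=0$,
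$$\|Q_i^{r\top}H_{[i]}\|\le4e_i.$$

Let $P_i=Q_iQ_i^\top$ and $P_i^s=Q_i^sQ_i^{s\top}$, and define
$$\tilde H_i=P_iHP_i-P_i^sHP_i^s,\qquad\tilde H=\sum_i\tilde H_i.$$
The sum of $P_iHP_j-P_i^sHP_j^s$ over all pairs of nodes of equal height telescopes to $H$. These terms are mutually orthogonal in the Frobenius inner product, and $\tilde H$ omits exactly those with $i\ne j$. Hence
$$\|H-\tilde H\|^2\le2\sum_i\|Q_i^{r\top}H_{[i]}\|^2\le32\sum_ie_i^2.$$
By Lemma 4.3, the expectation of the right side on the event $\bigcap_S\mathcal G(S)$ is at most $C^Jm\|E\|^2$.

**Accuracy of the blocks.** The bases are independent of $\Psi$, and each $Q_i$ has at most $mq$ columns. With probability at least $0.99$, every $Q_i^\top\Psi$ has singular values in $[1/2,3/2]$.

Step 4 is linear in $Y$. On input $\tilde H\Psi$, it returns $B_i=\tilde H_i$. This follows by induction, because $Q_i^{r\top}\tilde H_j=0$ for every other node $j$ of equal or greater height. On an arbitrary input, the blocks at one height have total norm at most $2\sqrt2\|Y\|$, and the update increases $\|Y\|$ by a factor of at most 6. Therefore
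$$\|B-\tilde H\|\le C\,6^J\|(A-\tilde H)\Psi\|.$$
Averaging over $\Psi$ and applying Markov's inequality gives $\|A-B\|\le C^{J+1}\sqrt m\,\|E\|$ with probability at least $0.9$. Take $w=\lceil C'/\gamma\rceil$ with a large absolute constant $C'$. Then both $C^J$ and $4^J$ are $\mathcal O(N^\gamma)$.

**Rank and cost.** At a nonleaf node of the binary tree, the off-diagonal block row and column of $B$ are spanned by at most $m$ of the bases $Q_\alpha^s$. The HSS rank is thus at most $mq\le p$. There are at most $4^J$ sets $S$. Each requires $N\operatorname{poly}(p)$ operations and at most two convex problems per node.

**Truncation to rank $k$.** Given the entries of $B$, the algorithm of [1, Section 3] finds, in $\mathcal O(N^2k)$ operations, a rank-$k$ HSS matrix $B'$ with $\|B-B'\|\le\sqrt{2L}\,\mathrm{OPT}_k(B)$. We have $\mathrm{OPT}_k(B)\le\|A-B\|+\mathrm{OPT}_k(A)$. Running the argument with $\gamma/2$ absorbs the factor $\sqrt{2L}$. ∎

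**Corollary 4.5 (Adaptive rank).** *Fix $\gamma\in(0,1)$ and a tolerance $\tau>0$. Let $k_\tau$ be the smallest $k$, at least half the leaf size, for which $C_\gamma N^\gamma\mathrm{OPT}_k(A)\le\tau/4$. Without knowing $k_\tau$, one can compute an HSS matrix $B$ with $\|A-B\|\le\tau$ with probability at least $1-1/N$. The expected number of matvecs and the expected rank are $\mathcal O(C_\gamma(k_\tau+\log N))$.*

*Proof.* Start with $k$ equal to the larger of $\lceil\log N\rceil$ and the leaf size, and double it after each trial. In trial $j$, run Algorithm 4.1 with a new sketch. Estimate $\|A-B\|$ with $C(\log N+j)$ further Gaussian vectors, and accept if the estimate is at most $\tau/2$.

By Section 2.2, all estimates are within a factor of two with probability at least $1-1/N$. Once $k\ge k_\tau$, each trial is rejected with probability at most $1/5$, while the cost bound only doubles. The expected cost is therefore bounded by a convergent geometric series. ∎

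## 5 Conclusions

Cross-dependence in matrix-free HSS compression is a real source of error. A basis can absorb accidental correlations between rows of the test matrix, and these correlations can have the same sign on average throughout the tree. For rank-one SVD truncation with $\log^5N\le p\le\sqrt N/\log N$, the resulting loss can be $\Omega(\sqrt N/p)$ while the local residuals and condition numbers remain small. An error estimate with an independent test matrix does detect this failure, and it should accompany any method that reuses its sketch.

The sketch itself contains enough information to do much better. Withholding one small batch per stage gives the factor $\mathcal O(N^\gamma)$, for any fixed $\gamma>0$, from $\mathcal O(k+\log N)$ nonadaptive matvecs.

Several questions remain. The lower bound does not cover $p=3k$ or the QR-based range finders of [7, 9]. The constants in the upper bound are large, and we have not implemented the algorithm. The main open problem is whether $N^\gamma$ can be replaced by a polylogarithmic factor at the same matvec count.
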